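\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\mc}{mc}

\begin{document}

\title{\bf The Price of Positive Semi-definiteness in Componentwise Correlation Estimation: Minimax Risk for Normal Scale Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
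\noindent
A componentwise estimator computes each entry of a correlation matrix from the two variables concerned. We determine how accurate such an estimator can be if its output must always be positive semi-definite. Consider any normal scale mixture with known marginal locations and scales, any sample size $n\ge2$ and any contamination level $\eps\le1/2$. Among componentwise estimators that are positive semi-definite in all dimensions, the minimax root mean squared error is given, up to absolute constants, by a variational problem for a function of one variable. In particular, the rate $n^{-1/2}$ is attainable on clean data if and only if fourth moments are finite, although it is always attainable without the constraint. For the normal and $t_\nu$ families, with locations and scales known or unknown, we obtain the rates explicitly and prove that four variables already impose the whole loss in rate, while three impose none. With $\gamma=\max(\eps,1/n)$, the rate is $\gamma^{1-2/\nu}$ for $2<\nu<4$ and $\log^{-2}(e/\gamma)$ for $\nu=2$. For $\nu<2$ the risk does not tend to zero, and we find its exact limit when the constraint holds in all dimensions.
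\end{abstract}

\section{Introduction}

Robust estimators of a scatter matrix become expensive and numerically unstable as the dimension grows. A standard way out is to estimate the matrix one entry at a time. The proposals of Gnanadesikan and Kettenring (1972) \cite{gk} and Ma and Genton (2001) \cite{mg} are of this type, as is the sine transform of Kendall's tau. Chakraborty, Basu and Ghosh (2024) \cite{cbg} developed a componentwise minimum density power divergence estimator (CMDPDE) for elliptical families. They proved its asymptotic normality, and showed that at the normal model it combines high efficiency with a bounded influence function.

These estimators can return a matrix that is not positive semi-definite (PSD). Remark 2 of \cite{cbg} describes this as a difficulty shared by componentwise methods, and Ghosh et al.~(2026) \cite{gab} list it among the limitations of the CMDPDE. Two remedies are in use. The first repairs the matrix afterwards; see Rousseeuw and Molenberghs (1993) \cite{rm}, Higham (2002) \cite{higham} and Maronna and Zamar (2002) \cite{mz}. The estimated correlation of two variables then depends on which other variables are in the dataset. The second transforms each variable and takes product moments, as in Huber (1981) \cite{huber}, Boudt et al.~(2012) \cite{bcc} and Raymaekers and Rousseeuw (2021) \cite{rr}. The result is componentwise and PSD. A bounded transformation, however, biases it at the model, and the usual entrywise correction destroys the PSD property \cite{oc,rr}.

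This leaves a basic question. Is the conflict a defect of the known constructions, or must every componentwise PSD estimator lose accuracy, and if so, how much? The closest earlier work is \cite{rr}, which derives the efficiency and maximum bias within the product moment class. It gives no bound for estimators outside that class. Virta (2018) \cite{virta} shows that other properties of the covariance matrix, such as additivity, are incompatible with weak continuity. The minimax theory of Chen et al.~(2018) \cite{cgr} places no componentwise restriction on the estimator.

In this article we answer the question for the normal scale mixtures. Our lower bounds hold in finite samples and for arbitrary measurable rules. They do not assume continuity, Fisher consistency or any functional form. The main findings are as follows.

\begin{itemize}
\item \textbf{A Formula for Every Family.} For known marginal locations and scales, and estimators that are PSD in all dimensions, we find the minimax risk up to absolute constants, simultaneously in the mixing law, the sample size and the contamination level (Theorem \ref{t1}). A suitable product moment estimator always attains it.

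\item \textbf{A Loss on Clean Data.} In the same setting, the rate $n^{-1/2}$ is attainable without contamination exactly when fourth moments are finite (Corollary \ref{c1}). This happens although the model is parametric and its generator is known.

\item \textbf{Four Variables Suffice.} For the normal family and for families with regular power tails, including the $t_\nu$ families, the same rates hold if the estimator is only required to be PSD for four variables (Theorem \ref{t2}). They change form at $\nu=4$ and $\nu=2$. With three variables there is no loss in rate.

\item \textbf{An Exact Constant.} For $t_\nu$ with $\nu<2$ and estimators that are PSD in all dimensions, we find the exact limiting risk (Theorem \ref{t3}). At the Cauchy model it is approached by correlating truncated signed square roots of the data.
\end{itemize}

Section \ref{s2} introduces the model and the estimators. Section \ref{s3} states the results and explains the ideas behind them, and Section \ref{s4} concludes. All proofs are in the Appendices.

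\section{Model Set-up and the Estimation Procedure}\label{s2}

\subsection{Elliptical Families of Arbitrary Dimension}

Let $V>0$ be a random variable with a known law $H$. We consider the laws of $\boldsymbol\mu+\sqrt V\,\boldsymbol\Sigma^{1/2}\boldsymbol Z$, where $\boldsymbol Z$ is standard normal in $\R^p$ and independent of $V$. These are exactly the absolutely continuous elliptical families that exist in every dimension and are closed under marginalization (Kano (1994) \cite{kano}). The normal family has $V=1$ and the $t_\nu$ family has $V=\nu/\chi^2_\nu$. No moments are assumed.

A scatter matrix with positive diagonal is PSD if and only if its correlation matrix is, so we study correlations. Unless stated otherwise, the margins are standardized. A pair of components then has the law $P_\rho$ of $\sqrt V(G_1,G_2)$, where $(G_1,G_2)$ is standard bivariate normal with correlation $\rho$ and independent of $V$. Each component has the law $F$ of $X=\sqrt V G$, with $G$ standard normal. We write $\|\cdot\|_q$ for the norm of $L_q(F)$, $q<\infty$, and $\|\psi\|_\infty=\sup|\psi|$.

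\subsection{Componentwise Estimators and Their Risk}

A \emph{componentwise estimator} is a symmetric Borel function $T:\R^n\times\R^n\to[-1,1]$. For a data matrix with columns $\bx_1,\ldots,\bx_p$ it produces the matrix $\widehat{\boldsymbol R}$ with unit diagonal and off-diagonal entries $T(\bx_j,\bx_k)$. The CMDPDE of the correlation matrix has this form.

Let $\cT_p$ be the class of $T$ for which $\widehat{\boldsymbol R}$ is PSD for every $n\times p$ data matrix, and let $\cT_\infty=\bigcap_p\cT_p$. The class $\cT_2$ contains all componentwise estimators. For $n\ge2$ and $0\le\eps\le1/2$, define
\[
\Risk(T)=\sup_{|\rho|<1}\ \sup_Q\ \{\E(T-\rho)^2\}^{1/2},\qquad
\cR_p(n,\eps)=\inf_{T\in\cT_p}\Risk(T).
\]
Here the $n$ rows are independent with law $(1-\eps)P_\rho+\eps Q$, and $Q$ ranges over all laws on $\R^2$. Clearly $\cR_2\le\cR_3\le\cdots\le\cR_\infty$. Throughout,
\[
\gamma=\max(\eps,1/n).
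\]
The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{The Product Moment Algorithm}

Let $\psi$ be a bounded odd Borel function with $\|\psi\|_2>0$. The following estimator $T_\psi$ is the one studied in \cite{huber,rr}, in uncentered form.
\begin{enumerate}
\item[]\textbf{Step 1:} Apply $\psi$ to every entry of $\bx_j$ and scale the result to a unit vector $\boldsymbol u_j$. A zero vector is left unchanged.
\item[]\textbf{Step 2:} For $j\ne k$, put $T_\psi(\bx_j,\bx_k)=\boldsymbol u_j^\top\boldsymbol u_k$.
\end{enumerate}
The output is a Gram matrix plus a non-negative diagonal matrix, so $T_\psi\in\cT_\infty$. Its bias at the model is governed by the \emph{nonlinearity}
\[
N(\psi)=\min_{a(\cdot)}\ \E\{\psi(\sqrt VG)-a(V)G\}^2 ,
\]
where the minimum is attained at $a(v)=\E\{\psi(\sqrt vG)G\}$. Note that $\sqrt{N}$ is a seminorm bounded by $\|\cdot\|_2$. Mehler's formula, applied conditionally on $V$, gives for odd $\psi\in L_2(F)$ and $(X,Y)\sim P_\rho$
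\begin{equation}\label{mehler}
\E\,\psi(X)\psi(Y)=\sum_{l\ \mathrm{odd}}w_l\rho^l,\qquad w_l\ge0,\quad\sum_lw_l=\|\psi\|_2^2,\quad\sum_{l\ge3}w_l=N(\psi).
\end{equation}

\section{Theoretical Results}\label{s3}

\subsection{The Case of at Most Three Variables}

We begin with the benchmark.

\begin{proposition}\label{p1}
For every $H$ and $p\in\{2,3\}$, $\cR_p(n,\eps)\asymp n^{-1/2}+\eps$, with absolute constants.
\end{proposition}

This is essentially known. The rate is attained by the sine transform of Kendall's tau, which is PSD for three variables by a classical description of $3\times3$ correlation matrices; see Laurent (1997) \cite{laurent} and McNeil et al.~(2022) \cite{mns}. For any fixed $p$, projecting this estimator onto the correlation matrices in the entrywise maximum norm at most doubles its maximum error. Hence neither the componentwise requirement nor the PSD requirement costs anything in rate when imposed alone.

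\subsection{Estimators That Are Positive Semi-definite in All Dimensions}

Define
\begin{equation}\label{Delta}
\Delta_H(n,\eps)=\min\left\{1,\ \inf_\psi\frac{N(\psi)+n^{-1/2}\|\psi\|_4^2+\gamma\|\psi\|_\infty^2}{\|\psi\|_2^2}\right\},
\end{equation}
where $\psi$ ranges over the bounded odd Borel functions with $\|\psi\|_2>0$. The three terms account for the model bias, the sampling error and the effect of outliers.

\begin{theorem}[Minimax Risk]\label{t1}
There are absolute constants $c,C>0$ such that, for every law $H$ on $(0,\infty)$, every $n\ge2$ and every $0\le\eps\le1/2$, in the model with standardized margins,
\[
c\,\Delta_H(n,\eps)\ \le\ \cR_\infty(n,\eps)\ \le\ \inf_\psi\Risk(T_\psi)\ \le\ C\,\Delta_H(n,\eps).
\]
\end{theorem}

Thus ranks, $U$-statistics, divergences and data-driven transformations can improve on the best fixed transformation by at most an absolute factor, as long as the estimator stays in $\cT_\infty$.

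The lower bound has two steps. First, after symmetrization in sign, the mean of any $T\in\cT_\infty$ is at most the maximal correlation between odd functions of a \emph{single} pair of observations. This uses the tensorization argument of Witsenhausen (1975) \cite{wits}. Second, we lower that maximal correlation by adding as much mass as contamination and sampling noise can hide. By convex duality, the largest reduction is comparable to (\ref{Delta}). The use of duality to match a lower bound with an estimator follows Donoho and Liu (1991) \cite{dl} and Polyanskiy and Wu (2019) \cite{pw}.

\begin{corollary}[Root-$n$ Estimation]\label{c1}
If $\E V^2<\infty$, then $\cR_\infty(n,0)\asymp n^{-1/2}$, with constants depending on $H$. If $\E V^2=\infty$, then $\sqrt n\,\cR_\infty(n,0)\to\infty$.
\end{corollary}

\begin{remark}\label{r1}
Moments do not determine the size of the loss. If $\Pr\{V=\exp(4^j)\}=2^{-j}$ for $j\ge1$, then $V$ has no finite moment of positive order, and yet $\cR_\infty(n,0)\le C\sqrt{\log n/n}$. This is verified in Appendix \ref{ac}.
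\end{remark}

\subsection{The Case of Four or More Variables}

The proof of Theorem \ref{t1} uses arbitrarily many variables. One might therefore hope to avoid the loss by designing an estimator for one moderate dimension. For the normal family, and under the following condition, this is impossible.

\begin{assumption}\label{a1}
For some $\nu>0$ and $C_0\ge1$, $H$ has a density $h$ such that $C_0^{-1}\le v^{1+\nu/2}h(v)\le C_0$ for $v\ge1$, and $h(u)\le C_0h(v)$ for $0<u\le v\le1$.
\end{assumption}

The $t_\nu$ and slash families satisfy Assumption \ref{a1}. For $0<x\le1$, put
\[
\omega(x)=\begin{cases}
x\log(e/x)&\text{for the normal family},\\
x^{1-2/\nu}&\text{if }\nu>2,\\
\log^{-2}(e/x)&\text{if }\nu=2,\\
1&\text{if }\nu<2.
\end{cases}
\]

\begin{theorem}[Rates in Every Dimension $p\ge4$]\label{t2}
Suppose that $V=1$ or that Assumption \ref{a1} holds. For all $4\le p\le\infty$, $n\ge2$ and $0\le\eps\le1/2$,
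\[
\cR_p(n,\eps)\asymp n^{-1/2}+\omega(\gamma),
\]
except that $n^{-1/2}$ is replaced by $\sqrt{\log n/n}$ when $\nu=4$. The constants depend only on $H$. The same rates hold when the marginal locations and scales are unknown and the risk is maximized over them as well.
\end{theorem}

Six equal correlations form a PSD $4\times4$ matrix only if they are at least $-1/3$. The lower bound comes from a genuine four-variate law whose pairs appear to violate this restriction.

\begin{proposition}\label{p2}
Let $H$ be as in Theorem \ref{t2}. There is $c>0$, depending only on $H$, with the following properties.
\begin{enumerate}
\item[(a)] For every $\gamma_0\in(0,1]$ there are a density on $\R^4$ and a number $\rho\in(-1,-\frac13-c\,\omega(\gamma_0)]$ such that all six bivariate margins are within $L_1$ distance $\gamma_0$ of $P_\rho$.
\item[(b)] If $\nu=4$ and $n\ge2$, there are a density on $\R^4$ and a number $\rho\in(-1,-\frac13-c\sqrt{\log n/n}\,]$ such that all six bivariate margins have $\chi^2$ divergence at most $1/n$ from $P_\rho$.
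\end{enumerate}
\end{proposition}

An elliptical law with these correlations would need a negative variance in the direction $(1,1,1,1)$. We use two polynomial identities to move variance in that direction between the centre and the tails of a distribution without changing any bivariate margin. The deficit is pushed into the tails, where very little probability is needed to cover it.

\subsection{Example: The Normal and $t$ Model Families}

Table \ref{tab} lists the rates. We write $[x]_b=\max\{-b,\min(x,b)\}$ and $x^{\langle a\rangle}=\sgn(x)|x|^a$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Family & $\cR_p(n,\eps)$ for $p\ge4$ & A rate-optimal $\psi(x)$\\
\hline
Normal & $n^{-1/2}+\eps\log(e/\eps)$ & $[x]_b$, $\ b^2=4\log(e/\gamma)$\\
$t_\nu$, $\nu>4$ & $n^{-1/2}+\eps^{1-2/\nu}$ & $[x]_b$, $\ b=\gamma^{-1/\nu}$\\
$t_4$ & $\sqrt{\log n/n}+\sqrt\eps$ & $[x]_b$, $\ b=\gamma^{-1/4}$\\
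$t_\nu$, $2<\nu<4$ & $\gamma^{1-2/\nu}$ & $[x]_b$, $\ b=\gamma^{-1/\nu}$\\
$t_2$ & $\log^{-2}(e/\gamma)$ & $x(1-\log_+|x|/\log b)_+$, $\ b=(e/\gamma)^{1/8}$\\
$t_\nu$, $\nu<2$ & $1$ & see Theorem \ref{t3}\\
\hline
\end{tabular}
\caption{Minimax rates of componentwise PSD estimators. For $p\le3$ the rate is $n^{-1/2}+\eps$ in every row.}\label{tab}
\end{table}

In the last row the constant can be found exactly when $p=\infty$. With $(G_1,G_2)$ as in Section \ref{s2}, let
\[
k_\nu(\rho)=\frac{\E\,(G_1G_2)^{\langle\nu/2\rangle}}{\E|G|^\nu},\qquad
B_\nu=\max_{0\le\rho\le1}\{\rho-k_\nu(\rho)\}.
\]

\begin{theorem}[Exact Limiting Risk]\label{t3}
Consider the $t_\nu$ family with $0<\nu<2$ and standardized margins. Then $\cR_\infty(n,\eps)\ge B_\nu>0$ for all $n$ and $\eps$, and $\cR_\infty(n,\eps)\to B_\nu$ as $n\to\infty$ and $\eps\to0$. The limit is attained by $T_\psi$ with $\psi(x)=[x]_b^{\langle\nu/2\rangle}$ and $b\to\infty$ sufficiently slowly.
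\end{theorem}

For the Cauchy family, numerical evaluation gives $B_1\approx0.035$.

\section{Concluding Remarks}\label{s4}

The indefiniteness of accurate componentwise estimators cannot in general be removed by a better choice of pairwise criterion. At the $t_3$ model, for example, any modification of the CMDPDE that remains componentwise and is always PSD for four variables has worst-case error at least $c(n^{-1/3}+\eps^{1/3})$. Without the constraint the rate is $n^{-1/2}+\eps$. To keep that rate and obtain a PSD matrix, one has to use a step that looks at more than two variables at once. If the componentwise property is essential, then within $\cT_\infty$ nothing beyond a constant factor is lost by using product moments.

Some questions remain. Our optimal transformations depend on $H$ and $\eps$, and we have not studied adaptation. Theorem \ref{t1} assumes known locations and scales, although its lower bound of course persists when they are unknown. Finally, we do not know whether $\cR_4\asymp\cR_\infty$ for irregular mixing laws such as the one in Remark \ref{r1}.

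\appendix

\section{Proofs for General Mixing Laws}

In this appendix all constants are absolute, except in the proof of Corollary \ref{c1}.

\subsection{Proof of Proposition \ref{p1}}

Let $d(\bx,\by)$ be $\pi$ times the proportion of pairs $i<l$ for which exactly one of $x_i\ge x_l$ and $y_i\ge y_l$ holds, and let $T=\cos d$. Among three columns, each pair $(i,l)$ produces zero or two disagreements. The three distances $d_1,d_2,d_3$ therefore satisfy the triangle inequalities, and their half-sum $\sigma$ is at most $\pi$. Hence
\[
\det\widehat{\boldsymbol R}=4\sin\sigma\prod_{j=1}^3\sin(\sigma-d_j)\ge0 .
\]
The smaller principal minors are non-negative too, so $T\in\cT_3$.

Given their mixing variables, the difference of two uncontaminated rows is centered normal with correlation $\rho$. Its components have opposite signs with probability $\arccos(\rho)/\pi$. Thus $|\E d-\arccos\rho|\le2\pi\eps$. Changing one row changes $d$ by at most $2\pi/n$, so $\mathrm{Var}(d)\le C/n$. This proves the upper bound.

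For $|\rho|\le1/2$, data processing bounds the Kullback--Leibler divergence of $P_\rho$ from $P_0$ by $-\frac12\log(1-\rho^2)\le\rho^2$. Le Cam's two-point bound with $\rho=1/(2\sqrt n)$ gives $\cR_2\ge cn^{-1/2}$. For $\rho=\eps$, Pinsker's inequality shows that $(1-\eps)\max(P_0,P_\rho)$ has mass at most one. Some law is then an $\eps$-contamination of both, and $\cR_2\ge\eps/2$. \qed

\subsection{An Inequality for Estimators in $\cT_\infty$}

Let $P$ be a law on $\R^2$ that has a density and is invariant under $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-x,-y)$. Let $\widetilde P$ be its image under $(x,y)\mapsto(x,-y)$. Define $\mc(P)$ as the supremum of $\E_Pf(X)g(Y)$ over odd $f,g$ with $\E_Pf(X)^2=\E_Pg(Y)^2=1$.

\begin{lemma}\label{l1}
For every $T\in\cT_\infty$, $\ \E_{P^n}T-\E_{\widetilde P^n}T\le2\mc(P)$.
\end{lemma}

\begin{proof}
Let $\mu$ be the law of one column, and regard $T$ as an integral operator on $L_2(\mu)$. For independent $\bx_1,\ldots,\bx_p\sim\mu$ and bounded $f$,
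\[
0\le\E\sum_{j,k}f(\bx_j)f(\bx_k)\widehat R_{jk}=p\langle f,f\rangle+p(p-1)\langle f,Tf\rangle .
\]
Letting $p\to\infty$ shows that the operator is positive. For a finite partition $\{A_i\}$ into sets of positive measure, $|T|\le1$ gives $\sum_i\langle1_{A_i},T1_{A_i}\rangle/\mu(A_i)\le1$. Along increasing partitions that generate the Borel sets, these sums converge to the trace. So the trace is at most one, and the spectral theorem gives
\[
T(\bx,\by)=\sum_l\Psi_l(\bx)\Psi_l(\by)\quad(\mu\otimes\mu)\text{-a.e.},\qquad\sum_l\int\Psi_l^2\,d\mu\le1 .
\]
Both $P^n$ and $\widetilde P^n$ are absolutely continuous with respect to $\mu\otimes\mu$. The series is dominated by $\frac12\sum_l\{\Psi_l(\bx)^2+\Psi_l(\by)^2\}$. With $Mf(x)=\E_P\{f(Y)\mid X=x\}$ and $\Psi^{o}_l(\by)=\{\Psi_l(\by)-\Psi_l(-\by)\}/2$, we obtain
\[
\E_{P^n}T-\E_{\widetilde P^n}T=2\sum_l\langle\Psi_l,M^{\otimes n}\Psi_l^{o}\rangle .
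\]
The operator $M$ preserves parity. Its norm is at most $1$ on even functions and equals $\mc(P)$ on odd functions. The odd functions on $\R^n$ form an orthogonal sum of tensor products of these two subspaces, each with at least one odd factor. Hence $M^{\otimes n}$ has norm at most $\mc(P)$ on them, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\textbf{Upper bound.} Normalize $\|\psi\|_2=1$, and put $S_{jk}=n^{-1}\sum_i\psi(X_{ij})\psi(X_{ik})$ for $j,k\in\{1,2\}$. We have $S_{12}=T_\psi\sqrt{S_{11}S_{22}}$ and $|T_\psi|\le1$. Therefore
\[
|T_\psi-S_{12}|\le|S_{11}-1|+|S_{22}-1| .
\]
Contamination moves the mean of each $S_{jk}$ by at most $2\eps\|\psi\|_\infty^2$. Each variance is at most $(\|\psi\|_4^4+\eps\|\psi\|_\infty^4)/n$. Since $\sqrt{\eps/n}\le\gamma$,
\begin{equation}\label{upper}
\Risk(T_\psi)\le\sup_\rho|\E_{P_\rho}\psi(X)\psi(Y)-\rho|+3n^{-1/2}\|\psi\|_4^2+9\gamma\|\psi\|_\infty^2 .
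\end{equation}
By (\ref{mehler}), the first term is at most $N(\psi)$. Every risk is also at most $2$. This proves the upper bound.

\medskip\noindent
\textbf{Lower bound, Step 1: a saddle value.} Let $U,U'$ be uniform on $[-1,1]$, with $U,U',V$ independent. Let $P^*$ be the law of $\sqrt V(U,U')$ and let $F^*$ be its margin. The standard bivariate normal density with correlation $1/2$ is at least $e^{-2}/(\pi\sqrt3)>1/44$ on $[-1,1]^2$, and the standard normal density exceeds $1/6$ on $[-1,1]$. Thus $P^*\le11P_{1/2}$ and $F^*\le3F$.

Let $\mathcal W$ be the set of pairs $W=(W_1,W_2)$ of even functions with values in $[0,1]$ such that $\int W_1\,dF\le\eps$ and $\int W_2^2\,dF^*\le1/n$. For odd $\psi$ with $\|\psi\|_2=1$, not necessarily bounded, put
\[
J(\psi,W)=N(\psi)+\int W_1\psi^2\,dF+\int W_2\psi^2\,dF^* .
\]
Replacing $\psi$ by $\sgn(x)|\psi(x)|$ does not increase $N$ and leaves the integrals unchanged. For $\psi=\sgn(x)\sqrt{g(x)}$ we have
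\[
N(\psi)=1-\int\Big(\E\,|G|\sqrt{g(\sqrt vG)}\Big)^2\,dH(v),
\]
which is convex in $g$ by the reverse Minkowski inequality with exponent $1/2$. So $J$ is convex on the convex set of even $g\ge0$ with $\int g\,dF=1$. It is affine and weak$^*$ continuous in $W$, and $\mathcal W$ is convex and weak$^*$ compact in $L_\infty(F)\times L_\infty(F^*)$. Under exactly these conditions the minimax theorem of Fan (1953) \cite{fan} allows the two extrema to be interchanged:
\begin{equation}\label{saddle}
\Lambda:=\max_{W}\inf_\psi J(\psi,W)=\inf_\psi\max_{W}J(\psi,W).
\end{equation}

\noindent
\textbf{Step 2: $\cR_\infty\ge c\min(\Lambda,1)$.} Let $W$ attain the maximum on the left of (\ref{saddle}). Choose a symmetric absolutely continuous law $F_1$ with $\eps F_1\ge W_1F$. Define
\[
P_a=(1-\eps)P_{1/2}+\eps F_1\otimes F_1,\qquad Q=\tfrac1{10}\{W_2(x)+W_2(y)\}P^*,\qquad P_b=\frac{P_a+Q}{1+Q(\R^2)} .
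\]
Since $P^*\le22P_a$,
\[
\chi^2(P_b,P_a)\le\int\Big(\frac{dQ}{dP_a}\Big)^2dP_a\le\frac{22}{100}\cdot\frac4n\le\frac1n .
\]
The measures $F_1\otimes F_1$ and $Q$ are invariant under a sign change of either coordinate. They contribute nothing to $\int f(x)g(y)$ for odd $f,g$. By (\ref{mehler}), this bilinear form under $P_b$ is therefore symmetric and positive semi-definite, so $\mc(P_b)$ is the supremum of its Rayleigh quotient. For odd $\psi$ with $\|\psi\|_2=1$, put $w=J(\psi,W)-N(\psi)$. The quotient is at most
\[
\frac{(1-\eps)\{\frac12-\frac38N(\psi)\}}{1-\eps+w/10}\le\frac{\frac12-\frac38N(\psi)}{1+w/10}.
\]
As $N(\psi)+w\ge\Lambda$, we get $\mc(P_b)\le\frac12-c\min(\Lambda,1)$.

Let $T\in\cT_\infty$. Lemma \ref{l1} gives
\[
\E_{P_b^n}|T-\tfrac12|+\E_{\widetilde P_b^n}|T+\tfrac12|\ge2c\min(\Lambda,1).
\]
The laws $P_a$ and $\widetilde P_a$ are $\eps$-contaminations of $P_{1/2}$ and $P_{-1/2}$. By the Cauchy--Schwarz inequality, each term on the left is at most $(1+1/n)^{n/2}\Risk(T)\le\sqrt e\,\Risk(T)$.

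\medskip\noindent
\textbf{Step 3: $\Delta_H\le C\Lambda$.} Since $\Delta_H\le1$, it suffices to show that $\Delta_H\le C\delta$ whenever $\Lambda<\delta\le c_0$, for a small absolute constant $c_0$. By (\ref{saddle}) there is an odd $\psi$ with $\|\psi\|_2=1$ and $J(\psi,W)\le\delta$ for all $W\in\mathcal W$. We show that a truncation of $\psi$ is a good candidate in (\ref{Delta}).

Put $b_1^2=\delta/\eps$, with $b_1=\infty$ if $\eps=0$, and let $D=\{|\psi|>b_1\}$. If $F(D)>\eps$, the choice $W_1=\eps1_D/F(D)$ gives $J>\delta$, which is impossible. So $W_1=1_D$ is admissible, and
\begin{equation}\label{tail1}
\int_D\psi^2\,dF\le\delta .
\end{equation}

Next put $b_2^2=n\delta$, $\Phi(t)=t^2\min(1,t^2/b_2^2)$ and $I=\int\Phi(\psi)\,dF^*<\infty$. The function $W_0=\min(1,\psi^2/b_2^2)$ satisfies $\int W_0^2\,dF^*\le I/b_2^2$. If $I>\delta$, then $W_2=W_0\sqrt{\delta/I}$ is admissible and gives $J\ge\sqrt{\delta I}>\delta$. Hence $I\le\delta$.

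To pass from $F^*$ to $F$, we use
\[
\Phi(t)\le t^2,\qquad\Phi(s+t)\le16\{\Phi(s)+\Phi(t)\},\qquad\min(z^2,z^4)\Phi(t)\le\Phi(zt)\le\max(z^2,z^4)\Phi(t).
\]
Write $\psi(\sqrt vz)=a(v)z+r(v,z)$, where $\E\,r(V,G)^2=N(\psi)\le\delta$. Then $\E\,r(V,U)^2\le3\delta$, and
\[
\tfrac15\E\,\Phi(a(V))\le\E\,\Phi(a(V)U)\le16(I+3\delta).
\]
Consequently
\begin{equation}\label{tail2}
\int\Phi(\psi)\,dF\le16\{4\E\,\Phi(a(V))+\delta\}\le C\delta .
\end{equation}

Let $b=\min(b_1,b_2)=\sqrt{\delta/\gamma}$ and $\bar\psi=[\psi]_b$. By (\ref{tail1}) and (\ref{tail2}), $\|\psi-\bar\psi\|_2^2\le C\delta$. So $N(\bar\psi)\le C\delta$, and $\|\bar\psi\|_2\ge1/2$ if $c_0$ is small. Also $\|\bar\psi\|_4^4\le b_2^2\int\Phi(\psi)\,dF\le Cn\delta^2$ and $\gamma\|\bar\psi\|^2_\infty\le\delta$. Thus $\Delta_H\le C\delta$. Steps 2 and 3 together prove the lower bound. \qed

\subsection{Proofs of Corollary \ref{c1} and Remark \ref{r1}}\label{ac}

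If $\E V^2<\infty$, take $\psi=[x]_b$ with $b=n^{1/4}$. Then $N(\psi)\le\E(X^2;|X|>b)\le n^{-1/2}\E X^4$, and the other terms of (\ref{Delta}) are also $O(n^{-1/2})$. The lower bound is in Proposition \ref{p1}.

Conversely, suppose that $\sqrt n\,\cR_\infty(n,0)$ is bounded along a subsequence. Theorem \ref{t1} provides odd $\psi_n$ with $\|\psi_n\|_2=1$, $\|\psi_n\|_4\le C$ and $N(\psi_n)\to0$. As in Step 1, we may assume $x\psi_n(x)\ge0$. A further subsequence converges weakly in $L_4(F)$ to some $\psi$. H\"older's inequality gives $\int\sgn(x)\psi_n\,dF=\|\psi_n\|_1\ge\|\psi_n\|_4^{-2}$, so $\psi\ne0$. As $N$ is convex and continuous, $N(\psi)=0$. Hence $\psi(\sqrt vG)$ is almost surely a multiple of $G$ for some $v>0$, which makes $\psi$ linear almost everywhere. Thus $3\E V^2=\E X^4<\infty$.

For Remark \ref{r1}, let $v_j=\exp(4^j)$ and take the least $j\ge1$ with $4^j\ge2\log n$. Put $\psi(x)=v_j^{-1/2}x\,1\{x^2\le4v_j\log n\}$. Given $V\le v_j$, we have $|\psi(X)|\le|G|$, and the truncation has mean square $O(1/n)$. Given $V>v_j$, the probability that $\psi(X)\ne0$ is at most $2n^{-3}\sqrt{\log n}$. Hence $N(\psi)\le C/n$ and $\|\psi\|_4\le C$. Since $\|\psi\|_\infty^2=4\log n$ and $\|\psi\|_2^2\ge c2^{-j}\ge c/\sqrt{\log n}$, the claim follows from Theorem \ref{t1}. \qed

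\section{Proofs for Four Variables}

Constants may now depend on $H$.

\subsection{Two Identities and a Domination Lemma}

For $\xi\in\R^4$ write $s=\frac14\sum_j\xi_j$ and $\eta=\xi-s\one\in\one^\perp$. Let $\cA$ be the set of $\xi$ with at most two non-zero coordinates. The bivariate margins of a finite signed measure on $\R^4$ are determined by its Fourier transform on $\cA$.

For $\xi\in\cA$, the polynomial
\[
\prod_j(x+\eta_j)=x^4-\tfrac12|\eta|^2x^2+\tfrac13x\sum_j\eta_j^3+\prod_j\eta_j
\]
has a multiple root at $x=s$. Setting the polynomial and $x$ times its derivative to zero there, and solving for $s^4$ and $s^2|\eta|^2$, gives
\begin{equation}\label{ident}
s^4=K:=\tfrac16s\sum_j\eta_j^3+\prod_j\eta_j,\qquad
s^2|\eta|^2=L:=s\sum_j\eta_j^3+4\prod_j\eta_j\qquad\text{on }\cA .
\end{equation}
The essential point is that $K$ and $L$ have degree one in $s$.

Let $q_\kappa(\xi)=|\eta|^2+\kappa s^2$. For $v,\kappa>0$, let $g_{v,\kappa}$ be the normal density on $\R^4$ with Fourier transform $\hat g_{v,\kappa}=e^{-vq_\kappa/2}$.

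\begin{lemma}\label{l2}
There are absolute constants $C$ and $\kappa_0\in(0,1]$ such that the following hold for $v>0$ and $0<\delta\le\kappa\le\kappa_0$.
\begin{enumerate}
\item[(i)] $K\hat g_{v,\kappa}$ and $L\hat g_{v,\kappa}$ are Fourier transforms of real functions bounded in modulus by $Cv^{-2}\kappa^{-1/2}g_{2v,\kappa}$.
\item[(ii)] With $\lambda=v(\kappa+\delta)/2$, there is a real function $r$ with $|r|\le C\kappa^{3/2}g_{2v,\kappa}$ such that
\[
e^{-vq_{-\delta}/2}=(1+\lambda s^2)\hat g_{v,\kappa}+\hat r\quad\text{on }\cA .
\]
\end{enumerate}
All three functions have integral zero.
\end{lemma}

\begin{proof}
Use the frequency coordinates $\zeta=(\sqrt v\,\eta,\sqrt{v\kappa}\,s)\in\one^\perp\times\R\cong\R^4$ and the dual space coordinates $y$. In these, $g_{v,\kappa}$ is the standard normal density $\varphi(y)$, and $g_{2v,\kappa}$ is proportional to $e^{-|y|^2/4}$. Let $\Theta$ be an even entire function on $\mathbb C^4$, real on $\R^4$, with $|\Theta(\zeta)|\le ae^{|\zeta|^2/8}$. Shifting the contour by $-iy$ shows that the inverse transform of $\Theta\hat g_{v,\kappa}$ is
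\begin{equation}\label{shift}
\varphi(y)\,\E\,\Theta(Z-iy),\qquad Z\text{ standard normal in }\R^4 .
\end{equation}
This function is real, and its modulus is at most $Cae^{-3|y|^2/8}\le Ca\,g_{2v,\kappa}$.

Since $K$ and $L$ are quartic forms of degree one in $s$, we have $|K|,|L|\le Cv^{-2}\kappa^{-1/2}|\zeta|^4$. This proves (i).

For (ii), $e^{-vq_{-\delta}/2}=e^{\lambda s^2}\hat g_{v,\kappa}$. By (\ref{ident}), $e^{\lambda s^2}-1-\lambda s^2$ agrees on $\cA$ with
\[
\Theta=\sum_{l\ge1}(\lambda^2K)^l\Big\{\frac1{(2l)!}+\frac{\lambda s^2}{(2l+1)!}\Big\}.
\]
As $\lambda\le v\kappa$, we have $|\lambda s^2|\le|\zeta|^2$ and $|\lambda^2K|\le C\kappa^{3/2}|\zeta|^4$. For small $\kappa_0$, therefore,
\[
|\Theta|\le(1+|\zeta|^2)\{\cosh(C\kappa^{3/4}|\zeta|^2)-1\}\le C\kappa^{3/2}e^{|\zeta|^2/8}.
\]
Take $\hat r=\Theta\hat g_{v,\kappa}$. Finally, $K$, $L$ and $\Theta$ vanish at the origin.
\end{proof}

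For $|\kappa|\le1$, the restriction of $q_\kappa$ to a coordinate plane has matrix $I_2-(\frac14-\frac\kappa{16})\one\one^\top$, with eigenvalues $1$ and $\frac12+\frac\kappa8\in[\frac38,\frac58]$. So the restriction of $e^{-vq_\kappa/2}$ is the transform of a bivariate normal density $\phi_{v,\kappa}$, even for negative $\kappa$. For $0<\delta\le1$, write $\phi_v=\phi_{v,-\delta}$ and $\pi_\delta=\int\phi_v\,dH(v)$. After multiplying both coordinates by a constant, $\pi_\delta$ becomes $P_\rho$ with
\begin{equation}\label{rho}
-1<\rho=-\frac{4+\delta}{12-\delta}\le-\frac13-\frac\delta9 .
\end{equation}
It therefore suffices to construct four-variate densities whose bivariate margins are close to $\pi_\delta$.

\subsection{Proof of Proposition \ref{p2} under Assumption \ref{a1}}

\textbf{The construction.} Put $\alpha=\nu/2$. Assumption \ref{a1} implies $h(v/2)\le Ch(v)$ for all $v>0$. Let $\tau\ge1$ and $0<\delta\le\theta\le\kappa_0$. Let $\kappa(v)$ be a non-decreasing Lipschitz function with $\delta\le\kappa\le\theta$ and $v\kappa'\le C\kappa$. Write $g_v=g_{v,\kappa(v)}$, and let $\lambda(v)$ and $r_v$ be given by Lemma \ref{l2}(ii). Define $A(v)=\int_0^v\lambda(u)h(u)\,du$, and suppose that
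\begin{equation}\label{flux}
A(v)\le C\sqrt\theta\;v^2h(v)\sqrt{\kappa(v)}\qquad(0<v\le\tau).
\end{equation}
The constants here do not depend on $\theta$, $\delta$ or $\tau$.

We have $-\partial_v\hat g_v=\frac12\{|\eta|^2+(v\kappa)'s^2\}\hat g_v$. Integration by parts and (\ref{ident}) give, on $\cA$,
\[
\int_0^\tau\lambda h\,s^2\hat g_v\,dv=A(\tau)s^2\hat g_\tau+\frac12\int_0^\tau A\{L+(v\kappa)'K\}\hat g_v\,dv .
\]
Define a density $f$ and a real function $m$ on $\R^4$ by
\[
f=\int_0^\infty g_vh\,dv,\qquad\hat m=\int_0^\tau\Big[\tfrac12A\{L+(v\kappa)'K\}\hat g_v+h\,\hat r_v\Big]dv .
\]
Since $\kappa(v)\le\kappa(2v)\le C\kappa(v)$, we have $g_{2v,\kappa(v)}\le Cg_{2v}$. Lemma \ref{l2} and (\ref{flux}) now yield
\[
|m|\le C\sqrt\theta\int_0^\infty g_{2v}\,h(v)\,dv\le C\sqrt\theta\,f,\qquad\int m=0 .
\]
So $f+m$ is a probability density once $\theta$ is below a constant depending on $H$. By Lemma \ref{l2}(ii), on $\cA$,
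\[
\int_0^\infty e^{-vq_{-\delta}/2}h\,dv-\hat f-\hat m=A(\tau)s^2\hat g_\tau+\int_\tau^\infty(e^{-vq_{-\delta}/2}-\hat g_v)h\,dv .
\]

On a coordinate plane, $s^2\hat\phi_{v,\kappa}=-(2/v)\partial_\kappa\hat\phi_{v,\kappa}$. Moreover $|\partial_\kappa\phi_{v,\kappa}|\le C\phi_{2v}$ for $|\kappa|\le1$. Indeed, the derivative is $\phi_{v,\kappa}(x)$ times a quadratic in $x/\sqrt v$ with bounded coefficients, and $\frac58<2\cdot\frac38$. Hence every bivariate margin $\pi'$ of $f+m$ satisfies
\begin{equation}\label{error}
|\pi'-\pi_\delta|\le C\Big\{\frac{A(\tau)}\tau\phi_{2\tau}+\int_\tau^\infty\kappa(v)\phi_{2v}\,h(v)\,dv\Big\}.
\end{equation}
By (\ref{flux}) and Assumption \ref{a1}, $\int|\pi'-\pi_\delta|\le C_1\tau^{-\alpha}$ for some constant $C_1\ge1$.

\medskip\noindent
\textbf{Part (a).} Take $\tau=(C_1/\gamma_0)^{1/\alpha}$ and a small constant $\theta$. In each choice below, $\kappa=\delta$ on $(0,1]$. There $A(v)\le C\delta v^2h(v)$, so (\ref{flux}) holds. It remains to check $1\le v\le\tau$, where $v^2h(v)\asymp v^{1-\alpha}$.
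\begin{itemize}
\item If $\alpha<1$, take $\kappa\equiv\delta=\theta$. Then $A(v)\le C\theta v^{1-\alpha}$.
\item If $\alpha=1$, take $\kappa\equiv\delta=\theta/\log^2(e\tau)$. Then $A(v)\le C\delta\log(e\tau)=C\sqrt{\theta\delta}$.
\item If $\alpha>1$, take $\delta=\theta\tau^{1-\alpha}$ and $\kappa(v)=\max\{\delta,\theta\min(1,v/\tau)^{2\alpha-2}\}$. Then
\[
A(v)\le\delta\,\E V+C\theta\tau^{2-2\alpha}\int_1^\tau u^{\alpha-2}du\le C\delta,\qquad\sqrt\theta\,v^{1-\alpha}\sqrt{\kappa(v)}\ge\delta .
\]
\end{itemize}
In each case (\ref{flux}) holds and $\delta\asymp\omega(\gamma_0)$. With (\ref{rho}), this proves (a).

\medskip\noindent
\textbf{Part (b).} Let $\alpha=2$ and $\kappa\equiv\delta$ with $\delta$ small, and put $\ell=\frac14\log(1/\delta)\ge1$. Now $A\le C\delta$, so (\ref{flux}) holds with $\theta=\sqrt\delta$ for every $1\le\tau\le e^\ell$. Average the resulting densities over $\tau$, with $\log\tau$ uniform on $[0,\ell]$. By (\ref{error}), the bivariate margins of the average satisfy
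\[
|\pi'-\pi_\delta|\le C\int_1^\infty z(v)\phi_{2v}\,dv,\qquad z(v)=\frac\delta\ell\big[v^{-2}1\{v\le e^\ell\}+h(v)\log v\big].
\]
Since $\int\phi_{2v}h(v)\,dv\le C\pi_\delta$, the Cauchy--Schwarz inequality gives
\[
\int\frac{(\pi'-\pi_\delta)^2}{\pi_\delta}\le C\int_1^\infty\frac{z(v)^2}{h(v)}\,dv\le C\frac{\delta^2}{\ell}.
\]
For $\delta=c\sqrt{\log n/n}$ with $c$ small, we have $\ell\ge\frac1{16}\log n$, and the right side is at most $1/n$. \qed

\subsection{Proof of Proposition \ref{p2} for the Normal Family}

Let $\delta$ be small, $g=g_{1,\delta}$ and $t\ge1$. Fix a smooth radial probability density $u$ on $\one^\perp\cong\R^3$, supported in the unit ball. Put $w=\Gamma-\Gamma*u$, where $\Gamma(z)=1/(4\pi|z|)$. By Newton's theorem, $w$ vanishes outside the unit ball. It is integrable, and $|\eta|^2\hat w(\eta)=1-\hat u(\eta)$. Lemma \ref{l2}(ii) and (\ref{ident}) give, on $\cA$,
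\begin{equation}\label{normal}
e^{-q_{-\delta}/2}=\hat g+\hat m+\delta s^2\hat u(t\eta)\hat g+\hat r,\qquad\hat m:=\delta t^2\hat w(t\eta)L\hat g,
\end{equation}
with $\int m=0$ and $\int|r|\le C\delta^{3/2}$.

Each bivariate margin of $u$ is a smooth, compactly supported density on $\R^2$. On a coordinate plane, multiplication by $s^2$ corresponds to a second derivative. So the bivariate margins of the third term in (\ref{normal}) have $L_1$ norm at most $C\delta/t^2$.

It remains to control the negative part of $g+m$. By (\ref{shift}), the inverse transform of $L\hat g$ is bounded by $C\delta^{-1/2}(1+|y|)^4\varphi(y)$. The factor $\hat w(t\eta)$ convolves it with a measure of bounded total variation supported in $\{|z|\le t\}$. For such $z$ we have $\varphi(y-z)\le e^{t|y|}\varphi(y)$. Therefore
\[
|m|/g\le C\sqrt\delta\,t^2(1+t+|y|)^4e^{t|y|},\qquad
\int(g+m)_-\le\int(m/g)^4g\le C\delta^2e^{C_2t^2}
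\]
for an absolute constant $C_2$. Take $t^2=\log(1/\delta)/(2C_2)$, which is at least $1$ for small $\delta$. The negative part then has mass at most $C\delta^{3/2}$.

The density proportional to $(g+m)_+$ thus has all its bivariate margins within $C\delta/\log(1/\delta)$ of $\pi_\delta$. For $\delta=c\gamma_0\log(e/\gamma_0)$ with $c$ small, we have $\log(1/\delta)\ge\frac12\log(e/\gamma_0)$, and this distance is at most $\gamma_0$. \qed

\subsection{Proof of Theorem \ref{t2}}

\textbf{Lower bound.} Let $T\in\cT_4$. Since $\one^\top\widehat{\boldsymbol R}\one\ge0$, at least one of the six estimated correlations is at least $-1/3$. Hence every law $P$ on $\R^4$ has a bivariate margin $P_{jk}$ with
\begin{equation}\label{sixth}
P_{jk}^n(T\ge-1/3)\ge1/6 .
\end{equation}
Take $P$ and $\rho$ from Proposition \ref{p2}(a) with $\gamma_0=\gamma/12$, and note that $\omega(\gamma_0)\asymp\omega(\gamma)$.

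If $\gamma=1/n$, then $P_{jk}^n$ is within $L_1$ distance $1/12$ of $P_\rho^n$. So $P_\rho^n(T\ge-1/3)\ge1/12$, and $\Risk(T)\ge c\,\omega(\gamma)$.

If $\gamma=\eps$, then for each pair $j<k$ add to $P$ the measure that equals $(P_\rho-P_{jk})_+$ in coordinates $j,k$ and puts the other two coordinates at zero. The total mass is at most $1+\eps/2$. After normalization, every bivariate margin dominates $(1-\eps)P_\rho$, so it is an $\eps$-contamination of $P_\rho$. Applying (\ref{sixth}) to this law gives $\Risk(T)\ge c\,\omega(\gamma)$ again.

If $\nu=4$, use also the law in Proposition \ref{p2}(b). By (\ref{sixth}) and the Cauchy--Schwarz inequality, $P_\rho^n(T\ge-1/3)\ge1/(36e)$. So $\Risk(T)\ge c\sqrt{\log n/n}$. In all cases the term $n^{-1/2}$ comes from Proposition \ref{p1}.

\medskip\noindent
\textbf{Upper bound.} For $\nu<2$ there is nothing to prove. Otherwise we insert the functions of Table \ref{tab} into Theorem \ref{t1}. All of them have $\|\psi\|_2\ge c$.

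For $\psi=[x]_b$ we have $N(\psi)\le\E(X^2;|X|>b)$. In the normal case this is at most $C\gamma$, while $\|\psi\|_4\le C$ and $\gamma b^2=4\omega(\gamma)$.

If $\nu>2$, then $\Pr(|X|>x)\le Cx^{-\nu}$. So $N(\psi)\le Cb^{2-\nu}$, and $b^{2-\nu}=\gamma b^2=\omega(\gamma)$. Further, $\|\psi\|_4^4$ is at most $C$, $C\log n$ or $C\gamma b^4$ according as $\nu>4$, $\nu=4$ or $\nu<4$. In the last case $n^{-1/2}\|\psi\|_4^2\le C\gamma b^2$.

If $\nu=2$, write $\psi(x)=x\,a(|x|)$ with $a(r)=(1-\log_+r/\log b)_+$. Then $\|\psi\|_\infty\le b/\log b$ and $\|\psi\|_2^2\ge\frac14\E(X^2;|X|\le\sqrt b)\ge c\log b$. Compare $\psi(X)$ with $\sqrt Va(\sqrt V)G$, which vanishes when $V>b^2$. Since $|a(\sqrt V|G|)-a(\sqrt V)|\le|\log|G||/\log b$,
\[
N(\psi)\le\frac{C\,\E(V;V\le b^2)}{\log^2b}+\|\psi\|_\infty^2\Pr(V>b^2)\le\frac C{\log b}.
\]
The other two terms in the numerator of (\ref{Delta}) are at most $C\sqrt\gamma\,b^2\le C\gamma^{1/4}$. Hence $\Delta_H\le C\log^{-2}(e/\gamma)$.

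\medskip\noindent
\textbf{Unknown locations and scales.} Only the upper bound needs proof. Before applying $T_\psi$, centre each column at its sample median and rescale it to have the interquartile range of $F$. If its own interquartile range is zero, replace the column by zero. This estimator lies in $\cT_\infty$ and is invariant under marginal location and scale changes, so we may assume that the true margins are standardized.

Let $e_n$ be the sum of $|\hat\mu_j|+|\hat\sigma_j-1|$ over the two columns. The density of $F$ is bounded below on compact sets, so the Dvoretzky--Kiefer--Wolfowitz inequality gives $\E\min(e_n,1)^2\le C(\eps^2+1/n)$. If $e_n\le1/2$, then
\[
\Big|\psi\Big(\frac{x-\hat\mu_j}{\hat\sigma_j}\Big)-\psi(x)\Big|\le Cb_*e_n\{1+|\psi(x)|\},
\]
where $b_*=1$ for $\psi=[x]_b$ and $b_*=b$ for $\nu=2$. In the latter case we use that $\psi$ is $C$-Lipschitz and supported in $[-b,b]$.

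Let $S_{11},S_{22}$ be the normalized second moments in the proof of (\ref{upper}). If both are at least $1/2$, the unit vectors of Step 1 of the algorithm move by at most $Cb_*e_n$. In every case, therefore, the estimate changes by at most
\[
Cb_*\min(e_n,1)+4|S_{11}-1|+4|S_{22}-1| .
\]
The root mean square of this quantity is within the stated rate. For $\nu=2$, this holds because $b(\eps+n^{-1/2})\le C\gamma^{3/8}$. \qed

\section{Proof of Theorem \ref{t3}}

By Mehler's formula, $k_\nu$ is odd and $k_\nu(\rho)<\rho$ on $(0,1)$, because $x^{\langle\nu/2\rangle}$ is odd and not linear. So $B_\nu=\sup_{|\rho|<1}|k_\nu(\rho)-\rho|>0$.

\medskip\noindent
\textbf{Lower bound.} Fix $0<\rho<1$ and put $\sigma=\sqrt{1-\rho^2}$. We show that $\mc(P_\rho)\le k_\nu(\rho)$. Since $\widetilde P_\rho=P_{-\rho}$, Lemma \ref{l1} then gives $\Risk(T)\ge\rho-k_\nu(\rho)$ for every $T\in\cT_\infty$.

Divide both coordinates by $\sqrt\nu$, which does not change $\mc$. The conditional expectation operator becomes
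\[
Mf(x)=\E f\big(\rho x+\sigma\sqrt{1+x^2}\,S\big),
\]
where $S$ has density proportional to $(1+t^2)^{-(\nu+2)/2}$. In particular $\E|S|<\infty$. Let $\cL=(1+x^2)\partial_x^2+(1-\nu)x\partial_x$ be the generator of the Student diffusion (Wong (1964) \cite{wong}). With $a=(2-\nu)/4\in(0,\frac12)$, define
\[
u(x)=x\int_0^1z^{a-1}(1-z)^{1/2-a}(1+x^2z)^{-a}\,dz .
\]
By Euler's formula, $u$ is a multiple of $x\,{}_2F_1(a,a;\frac32;-x^2)$. Comparing power series coefficients gives $\cL u=-\frac{\nu^2}4u$. The integral shows that $u$ is odd and increasing, that $u(x)/x$ decreases on $(0,\infty)$, that $|u'|\le C$ and $|u''(x)|\le C/(1+|x|)$, and that $u(x)\sim2x^{\nu/2}\log x$ as $x\to\infty$.

For $y=\rho x+\sigma\sqrt{1+x^2}\,t$, direct differentiation gives
\[
\cL_x\{u(y)\}-(\cL u)(y)=-\frac{(1+t^2)^{(\nu+2)/2}}{1+x^2}\,\partial_t\big\{(1+t^2)^{-\nu/2}\partial_tu(y)\big\}.
\]
The right side has mean zero at $t=S$, since $u'$ is bounded. The first two $x$-derivatives of $u(y)$ are $O(1+|t|)$, locally uniformly in $x$, so we may differentiate under the expectation. Thus $\cL Mu=M\cL u=-\frac{\nu^2}4Mu$. The odd solutions of this equation form a one-dimensional space, so $Mu=ku$ for some constant $k$.

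For $x\ge1$ we have $|u(y)|/u(x)\le\max(1,|y|/x)\le C(1+|t|)$. Letting $x\to\infty$, dominated convergence gives $k=\E(\rho+\sigma S)^{\langle\nu/2\rangle}$. Under the weight $|G_1|^\nu/\E|G|^\nu$, the variable $G_1^2$ is $\chi^2_{\nu+1}$, so $G_2/G_1$ has the law of $\rho+\sigma S$. Hence $k=k_\nu(\rho)$.

Let $f_\rho$ be the joint density. For $x,y>0$, the kernel $D(x,y)=2\{f_\rho(x,y)-f_\rho(x,-y)\}$ is symmetric and non-negative. For odd $f,g$ of unit norm,
\[
\E f(X)g(Y)=\int_0^\infty\!\!\int_0^\infty f(x)g(y)D\,dx\,dy
\le\frac12\int_0^\infty\!\!\int_0^\infty\Big\{f(x)^2\frac{u(y)}{u(x)}+g(y)^2\frac{u(x)}{u(y)}\Big\}D\,dx\,dy=k_\nu(\rho),
\]
where the last step uses $Mu=k_\nu(\rho)u$. This proves the lower bound.

\medskip\noindent
\textbf{Upper bound.} Let $\psi_b(x)=[x]_b^{\langle\nu/2\rangle}$. The event $V>b^2$ contributes at most $b^\nu\Pr(V>b^2)=O(1)$ to $\E\psi_b(X)\psi_b(Y)$. Given $V=v\le b^2$, removing the truncation changes the conditional expectation by at most $Cv^{\nu/2}\,v/b^2$, by Markov's inequality. This integrates against $H$ to $O(1)$. So, uniformly in $|\rho|\le1$,
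\[
\E_{P_\rho}\psi_b(X)\psi_b(Y)=\E(G_1G_2)^{\langle\nu/2\rangle}\;\E(V^{\nu/2};V\le b^2)+O(1).
\]
Since $\E V^{\nu/2}=\infty$, the ratio $\E_{P_\rho}\psi_b(X)\psi_b(Y)/\|\psi_b\|_2^2$ tends to $k_\nu(\rho)$ uniformly as $b\to\infty$. For fixed $b$, the last two terms of (\ref{upper}) vanish as $n\to\infty$ and $\eps\to0$. Letting $b$ grow slowly completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{bcc} Boudt, K., Cornelissen, J. and Croux, C. (2012). The Gaussian rank correlation estimator: robustness properties. \emph{Stat. Comput.} 22, 471--483.
\bibitem{cbg} Chakraborty, S., Basu, A. and Ghosh, A. (2024). A componentwise estimation procedure for multivariate location and scatter: robustness, efficiency and scalability. arXiv:2410.21166.
\bibitem{cgr} Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 1932--1960.
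\bibitem{dl} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. \emph{Ann. Statist.} 19, 668--701.
\bibitem{fan} Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 42--47.
\bibitem{gab} Ghosh, A., Agostinelli, C. and Basu, A. (2026). A composite divergence approach to robust multivariate estimation under cellwise and casewise contamination. arXiv:2608.18914.
\bibitem{gk} Gnanadesikan, R. and Kettenring, J. R. (1972). Robust estimates, residuals, and outlier detection with multiresponse data. \emph{Biometrics} 28, 81--124.
\bibitem{higham} Higham, N. J. (2002). Computing the nearest correlation matrix: a problem from finance. \emph{IMA J. Numer. Anal.} 22, 329--343.
\bibitem{huber} Huber, P. J. (1981). \emph{Robust Statistics}. Wiley, New York.
\bibitem{kano} Kano, Y. (1994). Consistency property of elliptic probability density functions. \emph{J. Multivariate Anal.} 51, 139--147.
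\bibitem{laurent} Laurent, M. (1997). The real positive semidefinite completion problem for series-parallel graphs. \emph{Linear Algebra Appl.} 252, 347--366.
\bibitem{mg} Ma, Y. and Genton, M. G. (2001). Highly robust estimation of dispersion matrices. \emph{J. Multivariate Anal.} 78, 11--36.
\bibitem{mz} Maronna, R. A. and Zamar, R. H. (2002). Robust estimates of location and dispersion for high-dimensional datasets. \emph{Technometrics} 44, 307--317.
\bibitem{mns} McNeil, A. J., Ne\v{s}lehov\'a, J. G. and Smith, A. D. (2022). On attainability of Kendall's tau matrices and concordance signatures. \emph{J. Multivariate Anal.} 191, 105033.
\bibitem{oc} \"Ollerer, V. and Croux, C. (2015). Robust high-dimensional precision matrix estimation. arXiv:1501.01219.
\bibitem{pw} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
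\bibitem{rr} Raymaekers, J. and Rousseeuw, P. J. (2021). Fast robust correlation for high-dimensional data. \emph{Technometrics} 63, 184--198.
\bibitem{rm} Rousseeuw, P. J. and Molenberghs, G. (1993). Transformation of non positive semidefinite correlation matrices. \emph{Comm. Statist. Theory Methods} 22, 965--984.
\bibitem{virta} Virta, J. (2018). On characterizations of the covariance matrix. arXiv:1810.01147.
\bibitem{wits} Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28, 100--113.
\bibitem{wong} Wong, E. (1964). The construction of a class of stationary Markoff processes. \emph{Proc. Sympos. Appl. Math.} 16, 264--276.
\end{thebibliography}

\end{document}
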